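# Maximizing Measures for Risk Measures on Orlicz Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an Orlicz heart, a convex monetary risk measure that is real-valued on a set with non-empty algebraic interior is a maximum of penalized expectations. We determine what becomes of this maximum on the whole Orlicz space of a real-valued Young function, and on every closed solid space in between. If the risk measure also has the Fatou property, the maximum is attained at every interior point of its domain outside of a σ-porous set. At these points the maximizing probability measure is unique, nearly optimal measures converge to it in modular and in total variation, and it gives the Gâteaux derivative. No $\Delta_2$-condition is needed. The exceptional set cannot be omitted on any of these spaces except the heart, and the result fails on $L^\infty$ over an atomless probability space. We also describe all penalty functions of such a risk measure, and we show that every real-valued convex monetary risk measure on an Orlicz heart has a smallest extension with the Fatou property to the Orlicz space.

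**Key Words:** convex monetary risk measures, coherent risk measures, robust representations, maximizing measures, Fatou property, variational principles, porous sets, Orlicz spaces

## 1 Introduction

The axiomatic study of risk measures goes back to Artzner et al. (1999) and, in the convex case, to Föllmer and Schied (2002) and Frittelli and Rosazza Gianin (2002). One of its aims is to write a risk measure as

$$\rho(X)=\sup_{\mathbb Q}\{\mathrm E_{\mathbb Q}[-X]-\gamma(\mathbb Q)\},\tag{1.1}$$

where $\mathbb Q$ runs through σ-additive probability measures. A measure attaining the supremum is a worst-case scenario for $X$, and its uniqueness is tied to the differentiability of $\rho$; see Cheridito and Li (2008). Let $\Phi$ be a real-valued Young function with conjugate $\Psi$. Cheridito and Li (2009, Theorem 4.6) proved that a convex monetary risk measure on the Orlicz heart $M^\Phi$ whose domain has non-empty algebraic interior is real-valued and satisfies (1.1) with densities in $L^\Psi$. Moreover, the supremum is always attained.

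On the Orlicz space $L^\Phi$, the analogous maximum runs over functionals that may have singular parts (Biagini and Frittelli, 2009). Over an atomless probability space, the Fatou property yields (1.1) for all $(-\infty,\infty]$-valued convex monetary risk measures if $\Phi$ or $\Psi$ satisfies the $\Delta_2$-condition, but not otherwise; see Delbaen and Owari (2019) and Gao et al. (2019). For the law-invariant case we refer to Gao et al. (2018) and Chen et al. (2022). Attainment of the supremum at every position is a much stronger requirement. It leads to the Lebesgue property; see Jouini et al. (2006), Orihuela and Ruiz Galán (2012) and Owari (2014).

In this paper we show that the Fatou property already gives attainment at almost every position, in the sense of porosity. We keep the hypothesis on the algebraic interior and work on any closed solid space between $M^\Phi$ and $L^\Phi$. Our main result, Theorem 4.2, says that a weak form of the Fatou property on the interior of the domain is equivalent to the existence of a unique and stable maximizing measure at all interior points outside of a σ-porous set. On the heart this property holds automatically, so there the theorem strengthens the conclusion of Cheridito and Li under their own assumptions.

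Two special cases are within reach of known results. Orlicz hearts are weakly compactly generated, so generic uniqueness on the heart follows from the theory of weak Asplund spaces (Asplund, 1968; Fabian, 1997). If $\Psi$ satisfies the $\Delta_2$-condition, then $L^\Psi$ has the Radon–Nikodym property, and generic attainment and stability on $L^\Phi$ follow by combining Delbaen and Owari (2019) with Collier (1976) or Stegall (1978). In general, $L^\Psi$ lacks the Radon–Nikodym property and is not a predual of $L^\Phi$. We therefore prove a variational principle in which modular convergence replaces norm convergence, and we lift its conclusion from the heart to $L^\Phi$ by truncation. The idea of perturbing by the derivative of an auxiliary convex function comes from Lindenstrauss (1963) and Asplund (1968). Porous exceptional sets appear in Preiss and Zajíček (1984) and Deville and Revalski (2000), and the passage from strict convexity to convergence in measure in Visintin (1984).

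Section 2 fixes the notation. Section 3 contains the variational principle and its consequences for convex functions that need not be monotone. In Section 4 we prove the main theorem, describe all penalty functions, and construct the smallest extension with the Fatou property. The examples in Section 5 show where the results stop.

## 2 Notation and definitions

We work on an arbitrary probability space $(\Omega,\mathcal F,\mathbb P)$ and write $\mathrm E$ for $\mathrm E_{\mathbb P}$. Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is convex with $\Phi(0)=0$ and $\Phi(x)\to\infty$ as $x\to\infty$. Its conjugate $\Psi(y):=\sup_{x\ge0}\{xy-\Phi(x)\}$ is convex, increasing, lower semicontinuous and continuous at $0$. It may take the value $\infty$.

The Orlicz space $L^\Phi$ and its heart $M^\Phi$ consist of the random variables $X$ with $\mathrm E[\Phi(c|X|)]<\infty$ for some $c>0$ and for all $c>0$, respectively. We equip $L^\Phi$ and $L^\Psi$ with the norms

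$$\|X\|_\Phi:=\inf\{\lambda>0:\mathrm E[\Phi(|X|/\lambda)]\le1\},\qquad \|\xi\|^*_\Phi:=\sup\{\mathrm E[X\xi]:\|X\|_\Phi\le1\}.$$

The last supremum can be restricted to bounded $X$. The heart is the closure of $L^\infty$ in $L^\Phi$, and its norm dual is $L^\Psi$ (Edgar and Sucheston, 1992, Theorems 2.1.14 and 2.2.11). We will use the relations

$$\|W\|_\Phi\le1+\mathrm E[\Phi(|W|)],\qquad \mathrm E[\Psi(|\xi|)]=\sup_{W\in L^\infty}\mathrm E[W\xi-\Phi(|W|)].\tag{2.1}$$

The first follows from convexity. The second follows by monotone convergence from $\Psi(|y|)=\sup\{xy-\Phi(|x|):x\text{ rational}\}$. Together they give

$$\mathrm E[\Psi(|\xi|)]\le1\quad\text{if }\|\xi\|_\Phi^*\le1.\tag{2.2}$$

Since $\Phi$ is real-valued, we also have

$$\|1_A\|_\Phi\to0\quad\text{as }\mathbb P[A]\to0.\tag{2.3}$$

By $\mathcal X$ we denote a closed solid subspace of $L^\Phi$ containing the constants. It is a Banach lattice with $M^\Phi\subset\mathcal X\subset L^\Phi$. We write $B(X,r)$ for its closed balls.

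**Definition 2.1** *A sequence $(\xi_n)$ in $L^\Psi$ is $\Psi$-convergent to $\xi\in L^\Psi$ if $\xi_n\to\xi$ in probability and $\mathrm E[\Psi(c|\xi_n-\xi|)]\to0$ for some $c>0$.*

In this case,

$$\mathrm E[|V|\,|\xi_n-\xi|]\to0\quad\text{for all }V\in L^\Phi,\tag{2.4}$$

because $\lambda c|V||\xi_n-\xi|\le\Phi(\lambda|V|)+\Psi(c|\xi_n-\xi|)$, and for small $\lambda>0$ the right side converges in $L^1$. In particular, $\Psi$-convergence of densities implies convergence in total variation.

**Definition 2.2** *We call $N\subset\mathcal X$ porous if there are $\alpha,r_0>0$ such that for all $X\in N$ and $r\in(0,r_0]$, some $Z\in L^\infty$ satisfies $B(X+Z,\alpha r)\subset B(X,r)\setminus N$. A countable union of porous sets is called negligible.*

This is the usual notion of porosity, with the added requirement that the holes are reached by bounded perturbations. So a negligible set is σ-porous in $\mathcal X$, and its trace on each coset $X+M^\Phi$ is σ-porous in that coset. By Baire's theorem, its complement is dense in every such coset.

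**Definition 2.3** *A convex monetary risk measure on $\mathcal X$ is a convex, decreasing mapping $\rho:\mathcal X\to(-\infty,\infty]$ with $\rho(0)\in\mathbb R$ and $\rho(X+m)=\rho(X)-m$ for $m\in\mathbb R$. It is coherent if it is also positively homogeneous. A function $f:\mathcal X\to(-\infty,\infty]$ has the Fatou property if $f(X)\le\liminf_nf(X_n)$ whenever $X_n\to X$ almost surely and $\sup_n|X_n|\in\mathcal X$.*

We write $\operatorname{dom}f:=\{f<\infty\}$, and $\operatorname{core}$ stands for the algebraic interior. A lower semicontinuous convex function from a Banach space to $(-\infty,\infty]$ is continuous on the interior of its domain, and a convex function is subdifferentiable wherever it is finite and continuous (Phelps, 1993). We also need the following result of Cheridito and Li (2009, Lemma 4.1 and Theorem 4.2). All references to that paper use the numbering of its June 2007 version.

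**Proposition 2.4** *If $f$ is an increasing convex function from a Banach lattice to $(-\infty,\infty]$, then $\operatorname{core}(\operatorname{dom}f)=\operatorname{int}(\operatorname{dom}f)$, and $f$ is locally Lipschitz-continuous on this set.*

## 3 Stable maximization over $L^\Psi$

### 3.1 A variational principle

Let $\gamma:L^\Psi\to(-\infty,\infty]$ be any function that is not identically $\infty$. For $X\in\mathcal X$, set

$$\varphi_X(\xi):=\mathrm E[X\xi]-\gamma(\xi),\qquad h(X):=\sup_{\xi\in L^\Psi}\varphi_X(\xi).$$

Then $h$ is convex and lower semicontinuous, and hence continuous on $\operatorname{int}(\operatorname{dom}h)$. We call $\xi$ a $\delta$-maximizer for $X$ if $\varphi_X(\xi)\ge h(X)-\delta$. A sequence $(\xi_n)$ is maximizing for $X$ if $\varphi_X(\xi_n)\to h(X)$. A point $X\in\operatorname{int}(\operatorname{dom}h)$ is *stable* if all its maximizing sequences $\Psi$-converge to one limit $\xi_X$.

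Let $A_k$ be the set of all $X\in\mathcal X$ such that, for every $Y\in B(X,1/k)$, the value $h(Y)$ is finite and all $1$-maximizers $\xi$ for $Y$ satisfy $\|\xi\|^*_\Phi\le k$.

**Lemma 3.1** $\operatorname{int}(\operatorname{dom}h)=\bigcup_{k\ge1}A_k$.

*Proof.* The inclusion $\supset$ is clear. If $X\in\operatorname{int}(\operatorname{dom}h)$, then $|h|\le a$ on some ball $B(X,2r)$. Hence $\gamma(\xi)\ge\mathrm E[X\xi]+2r\|\xi\|_\Phi^*-a$ for all $\xi$. For $Y\in B(X,r)$ this gives $\varphi_Y(\xi)\le a-r\|\xi\|^*_\Phi$. So every $1$-maximizer for $Y$ has norm at most $(2a+1)/r$. □

**Theorem 3.2** *The points of $\operatorname{int}(\operatorname{dom}h)$ that are not stable form a negligible set.*

*Proof.* By Lemma 3.1, it is enough to consider the points of a fixed $A_k$. Set

$$K:=\{\xi\in L^\Psi:\|\xi\|^*_\Phi\le k\},\qquad c:=\frac1{2k},\qquad\psi(y):=\sqrt{1+y^2}.$$

For $W\in L^\infty$ and $\zeta,\xi\in K$, define

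$$D_W(\xi):=\mathrm E[\Psi(c|\xi|)+\Phi(|W|)-cW\xi],\qquad S_\zeta(\xi):=\mathrm E[\psi(\xi)-\psi(\zeta)-\psi'(\zeta)(\xi-\zeta)].$$

Both are finite, the first by (2.2). The first integrand is non-negative by Young's inequality. For the second one,

$$\psi(y)-\psi(z)-\psi'(z)(y-z)=\psi(y)\{1-\cos(\arctan y-\arctan z)\}\ge\tfrac15(\arctan y-\arctan z)^2.\tag{3.1}$$

For $m\ge1$, let $G_m$ be the set of all $Y\in\operatorname{dom}h$ for which there exist $\delta>0$, $W\in L^\infty$ and $\zeta\in K$ such that every $\delta$-maximizer $\xi$ for $Y$ satisfies

$$\xi\in K\quad\text{and}\quad D_W(\xi)+S_\zeta(\xi)\le1/m.\tag{3.2}$$

We show that each $A_k\setminus G_m$ is porous, and that every point of $A_k$ lying in all $G_m$ is stable.

*Step 1: Porosity.* Put $\eta:=1/(4m)$ and $C:=4+\|1\|_\Phi$. Let $X\in A_k$ and $0<t\le1/(k(C+1))$. The function

$$H(\xi):=\mathrm E[\Psi(c|\xi|)+\psi(\xi)]$$

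is bounded on $K$, and $\sup_K\varphi_X=h(X)$ is finite. So we can choose $\zeta\in K$ with

$$\varphi_X(\zeta)+tH(\zeta)\ge\sup_K\{\varphi_X+tH\}-t\eta.\tag{3.3}$$

By (2.1), there is a $W\in L^\infty$ with $D_W(\zeta)\le\eta$. It satisfies

$$\|W\|_\Phi\le1+\mathrm E[\Phi(|W|)]\le1+\eta+c\,\mathrm E[W\zeta]\le2+\tfrac12\|W\|_\Phi,$$

and therefore $\|W\|_\Phi\le4$. Hence $Z:=cW+\psi'(\zeta)$ is bounded with $\|Z\|_\Phi\le C$. The function $\Delta:=D_W+S_\zeta$ satisfies $\Delta(\zeta)\le\eta$ and

$$\mathrm E[Z(\xi-\zeta)]=H(\xi)-H(\zeta)-\Delta(\xi)+\Delta(\zeta),\qquad\xi\in K.$$

Now let $Y=X+tZ+R$ with $\|R\|_\Phi\le ct\eta$. For $\xi\in K$, we obtain from (3.3) that

$$\begin{aligned}\varphi_Y(\xi)-\varphi_Y(\zeta)&=(\varphi_X+tH)(\xi)-(\varphi_X+tH)(\zeta)-t\Delta(\xi)+t\Delta(\zeta)+\mathrm E[R(\xi-\zeta)]\\&\le3t\eta-t\Delta(\xi).\end{aligned}$$

Since $\|Y-X\|_\Phi\le(C+1)t\le1/k$, every $t\eta$-maximizer $\xi$ for $Y$ lies in $K$. It also satisfies $\varphi_Y(\xi)\ge\varphi_Y(\zeta)-t\eta$, and so $\Delta(\xi)\le4\eta=1/m$. This proves

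$$B(X+tZ,ct\eta)\subset G_m\cap B(X,(C+1)t).$$

Thus $A_k\setminus G_m$ is porous, with $\alpha=c\eta/(C+1)$ and $r_0=1/k$.

*Step 2: Stability.* Let $X\in A_k$ lie in all $G_m$, with corresponding $W_m$ and $\zeta_m$, and let $(\xi_n)$ be maximizing for $X$. We may assume that all $\xi_n$ belong to $K$. For each $m$, (3.2) holds for $\xi_n$ when $n$ is large.

By (3.1), $(\arctan\xi_n)$ is a Cauchy sequence in $L^2$. As $K$ is bounded in $L^1$, the $\xi_n$ converge in probability to a real-valued $\xi$. Fatou's lemma and (2.2) give $\mathrm E[\Psi(c|\xi|)]\le1$, so $\xi\in L^\Psi$.

Since the integrand of $D_{W_m}$ is non-negative, we have for all large $n$ and all $A\in\mathcal F$,

$$\mathrm E[\Psi(c|\xi_n|)1_A]\le D_{W_m}(\xi_n)+c\|W_m\|_\infty\mathrm E[|\xi_n|1_A]\le\frac1m+\|W_m\|_\infty\|1_A\|_\Phi.$$

By (2.2) and (2.3), the sequence $\Psi(c|\xi_n|)$ is therefore uniformly integrable. By convexity, so is $\Psi(c|\xi_n-\xi|/2)$. The latter tends to $0$ in probability, and hence in $L^1$. So $(\xi_n)$ is $\Psi$-convergent to $\xi$. Interlacing two maximizing sequences shows that the limit does not depend on the sequence. □

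In part (ii) of the next lemma, the direction $V$ need not belong to $\mathcal X$. This is what will allow us to leave the heart.

**Lemma 3.3** *Let $X$ be stable. Then the following hold:*

(i) *If $X_n\to X$ in $\mathcal X$ and $\varphi_{X_n}(\xi_n)\to h(X)$, then $(\xi_n)$ is $\Psi$-convergent to $\xi_X$.*

(ii) *If $V\in L^\Phi$, $V_n\in\mathcal X$, $|V_n|\le|V|$, $V_n\to V$ almost surely and $t_n\downarrow0$, then*

$$\frac{h(X+t_nV_n)-h(X)}{t_n}\to\mathrm E[V\xi_X].$$

*Proof.* (i) Since $h(X_n)\to h(X)$, the sequence $(\xi_n)$ is bounded by Lemma 3.1. So it is maximizing for $X$.

(ii) Passing to the limit in $h(Y)\ge\varphi_X(\xi)+\mathrm E[(Y-X)\xi]$ along a maximizing sequence, we get from (2.4) that $h(Y)\ge h(X)+\mathrm E[(Y-X)\xi_X]$ for all $Y\in\mathcal X$. For large $n$, let $\xi_n$ be a $t_n^2$-maximizer for $X+t_nV_n$. Then

$$\mathrm E[V_n\xi_X]\le\frac{h(X+t_nV_n)-h(X)}{t_n}\le\mathrm E[V_n\xi_n]+t_n.$$

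By (i), (2.4) and dominated convergence, both bounds tend to $\mathrm E[V\xi_X]$. □

### 3.2 Convex functions beyond the heart

Let $f:\mathcal X\to(-\infty,\infty]$ be convex, and assume that it is real-valued and continuous on a non-empty open set $O\subset\mathcal X$. Its conjugates are

$$f^*(\xi):=\sup_{X\in\mathcal X}\{\mathrm E[X\xi]-f(X)\},\qquad f^{**}(X):=\sup_{\xi\in L^\Psi}\{\mathrm E[X\xi]-f^*(\xi)\}.$$

For $s>0$, write $V^{[s]}:=(V\wedge s)\vee(-s)$. We say that $f$ satisfies (L) at $Y$ if

$$\text{(L)}\qquad f(Y)\le\limsup_{n\to\infty}f(Y-V+V^{[n]})\quad\text{for all }V\in\mathcal X.$$

This is a consequence of the Fatou property.

For $X_0\in O$, define $g(Z):=f(X_0+Z)$ on $M^\Phi$. The function $g$ is continuous, and so subdifferentiable, on the open set $O_0:=\{Z\in M^\Phi:X_0+Z\in O\}$. Since $L^\Psi$ is the norm dual of $M^\Phi$, we have $g=g^{**}$ on $O_0$. Thus Section 3.1 applies on the space $M^\Phi$, with $\gamma=g^*$ and $h=g^{**}$.

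**Lemma 3.4** *Assume that $f$ satisfies* (L) *at every point of $O$. Let $Z\in O_0$ be stable for $\gamma=g^*$, and set $X:=X_0+Z$. Then*

$$f(X+V)\ge f(X)+\mathrm E[V\xi_Z]\quad\text{for all }V\in\mathcal X.$$

*Proof.* Fix $V\in\mathcal X$ and $t_n\downarrow0$ with $B(X,t_1\|V\|_\Phi)\subset O$. Apply (L) at the point $X+t_nV$, with $t_nV$ in place of $V$. This yields $s_n\ge n$ such that $V_n:=V^{[s_n]}$ satisfies

$$f(X+t_nV)\le f(X+t_nV_n)+t_n^2=g^{**}(Z+t_nV_n)+t_n^2.$$

By Lemma 3.3(ii), applied on $M^\Phi$, the one-sided directional derivative of $f$ satisfies $f'(X;V)\le\mathrm E[V\xi_Z]$. The same holds for $-V$. So by convexity,

$$f(X+V)-f(X)\ge f'(X;V)\ge-f'(X;-V)\ge\mathrm E[V\xi_Z].\qquad\square$$

**Theorem 3.5** *For $f$ and $O$ as above, the following four conditions are equivalent:*

(i) *$f$ satisfies* (L) *at every point of $O$.*

(ii) *$f(X)=\max_{\xi\in L^\Psi}\{\mathrm E[X\xi]-f^*(\xi)\}$ for all $X$ in a dense subset of $O$.*

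(iii) *$f=f^{**}$ on $O$.*

(iv) *There is a negligible set $N$ such that for every $X\in O\setminus N$, the formula in* (ii) *holds with a unique maximizer $\xi_X$, the point $X$ is stable for $\gamma=f^*$, and $f$ has the Gâteaux derivative $V\mapsto\mathrm E[V\xi_X]$ at $X$.*

*Proof.* (i) ⇒ (ii): Let $X_0\in O$. By Theorem 3.2, applied on $M^\Phi$, there are stable points $Z\in O_0$ of arbitrarily small norm. For $X=X_0+Z$, Lemma 3.4 says that $f^*(\xi_Z)=\mathrm E[X\xi_Z]-f(X)$. So the formula holds at $X$.

(ii) ⇒ (iii): We have $-\infty<f^{**}\le f$. Hence $f^{**}$ is real-valued, and therefore continuous, on $O$. It agrees with $f$ on a dense subset of $O$.

(iii) ⇒ (i): By dominated convergence, $f^{**}$ has the Fatou property. Since $f^{**}\le f$, condition (L) holds for $f$ at every point where $f=f^{**}$.

(iii) ⇒ (iv): Apply Theorem 3.2 on $\mathcal X$ with $\gamma=f^*$, and let $X\in O$ be stable. By (2.4), $f^*$ is lower semicontinuous with respect to $\Psi$-convergence, so $\xi_X$ is a maximizer. It is the only one, since any maximizer forms a constant maximizing sequence. Lemma 3.3(ii) gives the derivative.

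(iv) ⇒ (ii): This follows from Baire's theorem. □

## 4 Robust representations

### 4.1 Maximizing measures

We identify probability measures $\mathbb Q\ll\mathbb P$ with their densities and denote by $\mathcal D^\Psi$ the set of those lying in $L^\Psi$. As in Cheridito and Li (2009), a penalty function is a mapping $\gamma:\mathcal D^\Psi\to(-\infty,\infty]$ that is bounded from below and not identically $\infty$. It defines a convex monetary risk measure with the Fatou property,

$$\rho_\gamma(X):=\sup_{\mathbb Q\in\mathcal D^\Psi}\{\mathrm E_{\mathbb Q}[-X]-\gamma(\mathbb Q)\},\qquad X\in\mathcal X.$$

We say that $\gamma$ satisfies the growth condition $(\mathrm G_X)$ if, for some $a\in\mathbb R$ and $b>0$,

$$\gamma(\mathbb Q)+\mathrm E_{\mathbb Q}[X]\ge a+b\|\mathbb Q\|^*_\Phi\quad\text{for all }\mathbb Q\in\mathcal D^\Psi.$$

For $X=0$ this is their condition (G). We call $X\in\operatorname{core}(\operatorname{dom}\rho_\gamma)$ *$\gamma$-stable* if all sequences with $\mathrm E_{\mathbb Q_n}[-X]-\gamma(\mathbb Q_n)\to\rho_\gamma(X)$ are $\Psi$-convergent to one measure $\mathbb Q_X\in\mathcal D^\Psi$. The first result requires no convexity of $\gamma$.

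**Theorem 4.1** *Let $\gamma$ be a penalty function and $U:=\operatorname{core}(\operatorname{dom}\rho_\gamma)$. Then $X\in U$ if and only if $\gamma$ satisfies $(\mathrm G_X)$. All points of $U$ outside of a negligible set are $\gamma$-stable. If $\gamma$ is lower semicontinuous with respect to $\Psi$-convergence, then at every $\gamma$-stable $X$ the supremum is attained by $\mathbb Q_X$ and by no other measure.*

*Proof.* Condition $(\mathrm G_X)$ with constants $a$ and $b$ holds if and only if $\rho_\gamma\le-a$ on $B(X,b)$. So the first claim follows from Proposition 2.4.

Now extend $\gamma$ by $\infty$ to $L^\Psi$. Then $h(X)=\rho_\gamma(-X)$, and by (2.4), $\mathcal D^\Psi$ is closed under $\Psi$-convergence. Hence Theorem 3.2 gives the second claim. The third follows from (2.4) and the definition of stability. □

For a convex monetary risk measure $\rho$ on $\mathcal X$, set

$$\rho^\#(\mathbb Q):=\sup_{X\in\mathcal X}\{\mathrm E_{\mathbb Q}[-X]-\rho(X)\},\qquad\mathbb Q\in\mathcal D^\Psi.$$

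We say that $\rho$ satisfies (A) at $X$ if

$$\text{(A)}\qquad\rho(X+(W-n)^+)\to\rho(X)\quad\text{for all }W\in\mathcal X_+.$$

This is continuity from above along special sequences, and it follows from the Fatou property. We can now state the main result.

**Theorem 4.2** *Let $\rho:\mathcal X\to(-\infty,\infty]$ be a convex monetary risk measure with $U:=\operatorname{core}(\operatorname{dom}\rho)\ne\emptyset$. Then $U$ is open, $U+M^\Phi=U$, and $\rho^\#$ satisfies $(\mathrm G_X)$ for every $X\in U$. Moreover, the following three conditions are equivalent:*

(i) *$\rho$ satisfies* (A) *at every point of $U$.*

(ii) *For all $X$ in a dense subset of $U$,*

$$\rho(X)=\max_{\mathbb Q\in\mathcal D^\Psi}\{\mathrm E_{\mathbb Q}[-X]-\rho^\#(\mathbb Q)\}.\tag{4.1}$$

(iii) *There is a negligible set $N$ such that for every $X\in U\setminus N$:*

- *(4.1) holds with a unique maximizing measure $\mathbb Q_X$;*
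- *$(\mathbb Q_n)$ is $\Psi$-convergent to $\mathbb Q_X$ whenever $X_n\to X$ in $\mathcal X$ and $\mathrm E_{\mathbb Q_n}[-X_n]-\rho^\#(\mathbb Q_n)\to\rho(X)$;*
- *$\rho$ has the Gâteaux derivative $V\mapsto\mathrm E_{\mathbb Q_X}[-V]$ at $X$.*

*If these conditions hold, then $\rho^\#$ is a penalty function, and a point $X\in\mathcal X$ satisfies $\rho(X)=\rho_{\rho^\#}(X)$ if and only if* (A) *holds at $X$.*

*Proof.* The function $f(X):=\rho(-X)$ is increasing and convex. By Proposition 2.4, $U$ is open and $\rho$ is continuous on $U$. If $\rho\le-a$ on $B(X,b)$, the definition of $\rho^\#$ gives $(\mathrm G_X)$.

Monotonicity and the translation property show that $\operatorname{dom}\rho$, and hence $U$, is invariant under addition of elements of $L^\infty$ and of $\mathcal X_+$. Let $B(X,r)\subset U$ and $Z\in M^\Phi$, and choose $Z'\in L^\infty$ with $\|Z-Z'\|_\Phi\le r$. Then $X+Z=(X+Z-Z')+Z'\in U$. So $U+M^\Phi=U$. Density arguments of this kind are also used in Farkas et al. (2014).

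We have $f^*=\rho^\#$ on $\mathcal D^\Psi$. Testing with constants and with the random variables $-n1_{\{\xi<0\}}$ shows that $f^*(\xi)=\infty$ for all other $\xi\in L^\Psi$.

Next, (A) for $\rho$ at $X$ is equivalent to (L) for $f$ at $-X$. Indeed, for $V\in\mathcal X$,

$$f(-X-V+V^{[n]})\ge\rho(X+(V^+-n)^+),$$

with equality if $V\ge0$. The right side increases in $n$ and is at most $\rho(X)$. The equivalence of (i)–(iii) now follows from Theorem 3.5 with $O=-U$, together with Lemma 3.3(i).

Assume that (i)–(iii) hold. Then $\rho^\#$ is not identically $\infty$, and $\rho^\#\ge-\rho(0)$. So it is a penalty function. The risk measure $\bar\rho:=\rho_{\rho^\#}\le\rho$ satisfies (A) everywhere, and it equals $\rho$ on $U$ by Theorem 3.5(iii). If $\rho(X)=\bar\rho(X)$, then (A) holds for $\rho$ at $X$, because

$$\bar\rho(X+(W-n)^+)\le\rho(X+(W-n)^+)\le\rho(X).$$

Conversely, let $X\in\mathcal X$ and $X_0\in U$, and set $W:=|X-X_0|$. Then $X+(W-n)^+\ge X_0-n$, and so

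$$X+(W-n)^+\in U\quad\text{for all }n.\tag{4.2}$$

Hence $\bar\rho(X)=\lim_n\rho(X+(W-n)^+)$. This limit is $\rho(X)$ if (A) holds at $X$. □

For $\mathcal X=M^\Phi$, the first assertion says that $\rho$ is real-valued and that $\rho^\#$ satisfies (G). Dominated almost sure convergence in $M^\Phi$ implies norm convergence, so the Fatou property and (i) hold by continuity. Moreover, all subgradients lie in $L^\Psi$, and so (4.1) holds on $N$ too. Thus the representation of Cheridito and Li (2009, Theorem 4.6) is recovered, and (iii) is added to it without further assumptions.

### 4.2 Penalty functions and extensions

Let $\rho$ have the Fatou property and $U\neq\emptyset$. By Theorem 4.2, $\rho=\rho_{\rho^\#}$. Define

$$\mathcal E(\rho):=\{\mathbb Q_X:X\in U\text{ is }\rho^\#\text{-stable}\}.$$

By Theorem 4.1, each $\mathbb Q_X$ in this set attains the maximum in (4.1). Cheridito and Li showed that on the heart, $\rho^\#$ is the closed convex envelope of every penalty function of $\rho$. The set $\mathcal E(\rho)$ gives a description that needs no convex envelopes.

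**Corollary 4.3** *Let $\rho$ be a convex monetary risk measure on $\mathcal X$ with the Fatou property and $\operatorname{core}(\operatorname{dom}\rho)\ne\emptyset$. A penalty function $\gamma$ satisfies $\rho_\gamma=\rho$ if and only if $\gamma\ge\rho^\#$ and every $\mathbb Q\in\mathcal E(\rho)$ is the $\Psi$-limit of a sequence $(\mathbb Q_n)$ with $\gamma(\mathbb Q_n)\to\rho^\#(\mathbb Q)$.*

*Proof.* If $\rho_\gamma=\rho$, then $\gamma\ge\rho^\#$ by the definition of $\rho^\#$. Let $X$ be $\rho^\#$-stable, and choose $\mathbb Q_n$ with $\mathrm E_{\mathbb Q_n}[-X]-\gamma(\mathbb Q_n)\to\rho(X)$. This sequence is also maximizing for $\rho^\#$. So it is $\Psi$-convergent to $\mathbb Q_X$, and

$$\gamma(\mathbb Q_n)\to\mathrm E_{\mathbb Q_X}[-X]-\rho(X)=\rho^\#(\mathbb Q_X).$$

Conversely, the two conditions give $\rho_\gamma\le\rho$, with equality at all $\rho^\#$-stable points. These are dense in $U$, and both functions are continuous on $U$. So they agree on $U$, and by (A) and (4.2), on all of $\mathcal X$. □

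For a coherent risk measure, $\rho^\#$ takes only the values $0$ and $\infty$. Theorem 4.2 and Corollary 4.3 then read as follows.

**Corollary 4.4** *Let $\rho$ be a coherent risk measure on $\mathcal X$ with the Fatou property and $U:=\operatorname{core}(\operatorname{dom}\rho)\neq\emptyset$. Set $\mathcal Q:=\{\mathbb Q\in\mathcal D^\Psi:\rho^\#(\mathbb Q)=0\}$. For all $X\in U$ outside of a negligible set, exactly one $\mathbb Q\in\mathcal Q$ satisfies $\rho(X)=\mathrm E_{\mathbb Q}[-X]$. A set $\mathcal R\subset\mathcal D^\Psi$ satisfies $\rho(X)=\sup_{\mathbb Q\in\mathcal R}\mathrm E_{\mathbb Q}[-X]$ for all $X\in\mathcal X$ if and only if $\mathcal R\subset\mathcal Q$ and every element of $\mathcal E(\rho)$ is the $\Psi$-limit of a sequence in $\mathcal R$.*

The usual way of extending a risk measure to a bigger space is to keep its minimal penalty function. The set $\mathcal E(\rho)$ provides the opposite extreme.

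**Corollary 4.5** *Let $\rho$ be a real-valued convex monetary risk measure on $M^\Phi$. For $X\in L^\Phi$, define*

$$\rho_{\min}(X):=\sup_{\mathbb Q\in\mathcal E(\rho)}\{\mathrm E_{\mathbb Q}[-X]-\rho^\#(\mathbb Q)\},\qquad\rho_{\max}(X):=\sup_{\mathbb Q\in\mathcal D^\Psi}\{\mathrm E_{\mathbb Q}[-X]-\rho^\#(\mathbb Q)\}.$$

*These are the smallest and the largest convex monetary risk measure on $L^\Phi$ that has the Fatou property and extends $\rho$.*

*Proof.* Both have the Fatou property, and both extend $\rho$ by Corollary 4.3. Let $\tilde\rho$ be any such extension. Since $\rho$ is bounded from above on a ball around $0$ in $M^\Phi$, truncation and the Fatou property give the same bound for $\tilde\rho$ on the corresponding ball in $L^\Phi$. So Theorem 4.2 applies to $\tilde\rho$, and $M^\Phi\subset\operatorname{core}(\operatorname{dom}\tilde\rho)$. As $\tilde\rho^\#\ge\rho^\#$, we obtain $\tilde\rho\le\rho_{\max}$.

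Now apply Lemma 3.4 to $f(Y)=\tilde\rho(-Y)$, with $O=\operatorname{int}(\operatorname{dom}f)$ and $X_0=0$. Here $g^*$ is $\rho^\#$, extended by $\infty$. For every $\rho^\#$-stable $X\in M^\Phi$ and all $Y\in L^\Phi$, we get

$$\tilde\rho(Y)\ge\rho(X)+\mathrm E_{\mathbb Q_X}[X-Y]=\mathrm E_{\mathbb Q_X}[-Y]-\rho^\#(\mathbb Q_X).$$

Hence $\tilde\rho\ge\rho_{\min}$. □

## 5 Examples

### 5.1 The exceptional set cannot be omitted

Assume $\mathcal X\ne M^\Phi$. We construct a real-valued convex monetary risk measure on $\mathcal X$ with the Fatou property for which (4.1) fails at every bounded position, and on a dense subset of every coset of $M^\Phi$.

Choose $W\in\mathcal X_+\setminus M^\Phi$, scaled so that $\|W1_{\{W>n\}}\|_\Phi>1$ for all $n$. By monotone convergence, there are integers $1+2\mathrm E[W]\le n_1<n_2<\dots$ such that each

$$W_j:=W1_{\{n_j<W\le n_{j+1}\}}$$

has norm greater than $1$. By duality, there is a $b_j\ge0$, vanishing where $W_j$ does, with $\|b_j\|^*_\Phi\le1$ and $\mathrm E[b_jW_j]=1$. Then $m_j:=\mathrm E[b_j]\in(0,1/n_j]$, and the densities $\xi_j:=b_j+1-m_j$ form a bounded subset of $\mathcal D^\Psi$. Set

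$$a_j(X):=\mathrm E[\xi_jX]-\mathrm E[X]-\sqrt{m_j},\qquad a(X):=\limsup_ja_j(X),$$

$$f_k(X):=\mathrm E[X]+\sup_{j\ge k}a_j(X),\qquad f:=\sum_{k\ge1}2^{-k}f_k.$$

Each $f_k(-\,\cdot\,)$ is a convex monetary risk measure with the Fatou property, and $|f_k(X)|\le C(1+\|X\|_\Phi)$ with $C$ independent of $k$. So $\rho(X):=f(-X)$ is a real-valued convex monetary risk measure with the Fatou property.

We claim that (4.1) fails at $-X$ if, for some $k$,

$$a_j(X)<a(X)\quad\text{for all }j\ge k.\tag{5.1}$$

Indeed, a maximizing density $\xi$ would be a subgradient of $f$ at $X$. For $l>k$, put $V_l:=W1_{\{W>n_l\}}$. Then $\mathrm E[\xi_jV_l]\ge1$ for $j\ge l$, and $\mathrm E[\xi_jV_l]\ge0$ for all $j$. By (5.1), $f_k(X-tV_l)\le f_k(X)-t$ for small $t>0$. Since all $f_i$ are increasing, it follows that $f(X-tV_l)\le f(X)-2^{-k}t$. Hence $\mathrm E[\xi V_l]\ge2^{-k}$ for all $l>k$, which contradicts dominated convergence.

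If $X$ is bounded, then $|a_j(X)+\sqrt{m_j}|\le2m_j\|X\|_\infty$. So $a(X)=0$, and (5.1) holds for large $k$.

For arbitrary $X\in\mathcal X$, set

$$d_j:=(a_j(X)-a(X))^++\sqrt{m_j},\qquad Z_i:=\sum_{j\ge i}d_jW_j.$$

Since $d_j\to0$ and $0\le Z_i\le W\sup_{j\ge i}d_j$, the $Z_i$ belong to $M^\Phi$ and tend to $0$ in norm. For $j\ge i$,

$$a_j(X-Z_i)=a_j(X)-d_j+m_j\mathrm E[Z_i]\le a(X)-\sqrt{m_j}+m_j\mathrm E[Z_i].$$

Thus $a(X-Z_i)=a(X)$, and $X-Z_i$ satisfies (5.1) for large $k$. This proves the density statement.

The same construction shows that the two extensions in Corollary 4.5 can differ. The functions $f_1$ and $\max\{f_1,\mathrm E\}$ have the Fatou property. They agree on $M^\Phi$, where $a_j(X)\to0$. But they differ at $-W$, because $a_j(-W)\le-1+m_j\mathrm E[W]\le-1/2$ for all $j$.

### 5.2 Bounded positions

If $\Phi$ is allowed to jump to $\infty$, then $L^\Phi=L^\infty$ and Theorem 4.2 fails, although the Fatou property still gives (1.1) in this case (Delbaen, 2002).

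Let $\mathbb P$ be atomless and $\rho(X):=\operatorname{ess\,sup}(-X)$ on $L^\infty$. A maximizing measure for $X$ exists only if $X$ lies in one of the norm-closed sets

$$F_k:=\{X\in L^\infty:\mathbb P[X=\operatorname{ess\,inf}X]\ge1/k\}.$$

Let $R$ be uniformly distributed on $(0,1)$. For $\varepsilon\neq\varepsilon'$, any two events $\{X+\varepsilon R=u\}$ and $\{X+\varepsilon'R=u'\}$ intersect in a null set. So the distribution of $X+\varepsilon R$ has an atom for at most countably many $\varepsilon$. Hence every $F_k$ is nowhere dense, and the supremum is attained only on a meager set.

### 5.3 Average-Value-at-Risk

Even on the heart, $\Psi$-convergence cannot be replaced by norm convergence. Let $\mathbb P$ be atomless and $\Phi(x)=x$, so that $M^\Phi=L^1$ and $L^\Psi=L^\infty$. Consider

$$\rho(X):=\max\{\mathrm E[-X\xi]:0\le\xi\le2,\ \mathrm E[\xi]=1\}.$$

Let $X\in L^1$ be arbitrary, with maximizer $\xi$. Choose disjoint sets $C_n\subset\{\xi\ge1\}$ and $C_n'\subset\{\xi\le1\}$ with $0<\mathbb P[C_n]=\mathbb P[C_n']\to0$. The densities $\xi-1_{C_n}+1_{C_n'}$ form a maximizing sequence for $X$, but all of them have distance $1$ from $\xi$ in $L^\infty$.
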